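# From Parameter Counting to All-or-Nothing: A Sharp Law of Data Reconstruction for Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of its training set does a model with $p$ real-valued weights disclose? For random features models trained on $n$ inputs in dimension $d$, reconstruction is observed to begin near $p=nd$. Counting equations does not rule out approximate reconstruction below that point, because one real number can hold arbitrarily many bits. We determine the threshold, including its constant, for inputs uniform on the sphere and $\log d\ll n\ll d$. Under mild conditions on the learner, no attack on the exact weights explains more than a fraction $p/(nd)$ of the variance of the inputs, and this fraction cannot be lowered. The result covers ReLU and the usual smooth activations. For regression on balanced binary labels carrying polynomially small noise, with an odd activation such as tanh, the transition is all-or-nothing. At $p=0.99nd$ no attack asymptotically improves on guessing the population mean, while at $p=1.01nd$ the inputs can be recovered up to order and sign.

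## 1 Introduction

Training inputs can often be extracted from the weights of a trained network (Haim et al., 2022; Loo et al., 2024). Iurada et al. (2025) propose a *law of data reconstruction*: about $n$ parameters suffice to fit $n$ labels, but the inputs become recoverable at about $nd$ parameters. They support it with experiments and with a sufficient condition for random features. This leaves open the half of the law that would protect the data: *how much can be reconstructed from fewer than $nd$ weights?*

Two natural arguments fall short. Counting dimensions shows that many datasets produce the same weights, but these datasets could all be nearly identical. Counting bits gives a bound that deteriorates with the numerical precision and is empty for exact weights.

We measure what the weights reveal about a *dithered* copy of the inputs, a noisy copy that exists only in the analysis. This quantity is finite even at infinite precision. We show that it is asymptotically no larger than for $p$ linear measurements of the data. The Shannon lower bound then converts it into reconstruction error.

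The paper makes three contributions.

**One coordinate per weight.** Every attack has squared error at least $1-p/(nd)-o(1)$ times that of the best guess made without the model. The bound is tight over the learners considered.

**An all-or-nothing transition.** When the training examples enter the weights with equal magnitude and the activation has no quadratic Hermite component, the optimal relative error jumps from one to zero at $p=nd$. The activation condition holds throughout the class studied by Iurada et al.

**A reduction from exact to noisy weights.** Below the threshold, the unresolved part of the data acts as Gaussian noise on the weights. All but the first few digits of each weight therefore reveal almost nothing more about the dithered inputs.

## 2 Related Work

**Reconstruction from weights.** The closest work is Iurada et al. (2025). For $n=O(d)$ and $p\gg nd\log^2d$, they show that if the features of $n$ points span the training features, then each point is close to a training input. Loo et al. (2024) treat infinite width, and Tansley et al. (2026) give finite-width recovery guarantees. These are sufficient conditions for recovery, whereas our main results are converses.

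**Lower bounds from injected noise.** Balle et al. (2022) and Guo et al. (2022) bound reconstruction from private training. Bourne and Allison (2026) apply the Shannon lower bound to a dithered record and subtract the dither's error exactly, and we use that conversion. Their leakage term is the information about the undithered record, which is unbounded for a noiseless release of continuous data.

**Teacher–student networks.** The weights can be read as $p$ noiseless outputs of a two-layer network whose hidden units are the training inputs. Exact asymptotics are known at fixed width (Aubin et al., 2018) and for quadratic activations (Maillard et al., 2024; Xu et al., 2025). Barbier et al. (2025) give heuristic predictions for general activations at growing width. In those models the output coefficients are independent of everything else, while here training makes them depend on the data and the features. Our Section 5 uses the cavity method (Talagrand, 2011), with overlaps concentrated by a Gaussian side channel (cf. El Alaoui and Montanari, 2022). All-or-nothing behaviour was established for sparse regression by Reeves et al. (2019).

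## 3 Method

We first specify the model and the adversary. We then state the leakage bound and the reconstruction law that follows from it. Logarithms are natural, and "w.h.p." means with probability tending to one.

### 3.1 Setting and threat model

**Assumption 3.1 (Data and features).** As $d\to\infty$, we have $n/\log d\to\infty$, $n/d\to0$ and $p/N\to\kappa\in(0,\infty)$, where $N:=nd$. The rows $x_i$ of $X\in\mathbb R^{n\times d}$ are uniform on the unit sphere, the rows $v_j$ of $V\in\mathbb R^{p\times d}$ are standard Gaussian, and all rows are independent. The activation $\phi$ is Lipschitz and not affine, and $\phi'$ is Lipschitz on each of finitely many intervals partitioning $\mathbb R$.

Let $\mu_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis, and rescale $\phi$ so that $\sum_{k\ge2}\mu_k^2=1$. Define

$$\psi(z):=\phi(z)-\mu_0-\mu_1z,\qquad r(q):=\sum_{k\ge2}\mu_k^2q^k,\qquad \kappa_\phi:=\inf_{0<q<1}\frac{q(1-r(q))}{(1-q)r'(q)}.$$

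For $k\ge3$, the AM–GM inequality gives $q(1-q^k)\ge kq^{k-1}(1-q)$. For $k=2$ this holds with a factor $1/2$ on the right. The ratio above tends to one as $q\to1$. Hence $\tfrac12\le\kappa_\phi\le1$, and $\kappa_\phi=1$ whenever $\mu_2=0$.

The model is $x\mapsto\theta\cdot\phi(Vx)$. Interpolation, ridge regression and gradient descent from zero all return weights of the form

$$\theta=\Phi\alpha=\sum_{i=1}^n\alpha_i\,\phi(Vx_i),\qquad \Phi:=\phi(VX^\top).$$

**Assumption 3.2 (Learner).** The random vector $\alpha\ne0$, normalised as $a:=\sqrt n\,\alpha/\|\alpha\|$, satisfies:

1. $I(\alpha;X,V)=o(N)$.
2. For every $\varepsilon>0$ there is a constant $K$ such that w.h.p.
$$\frac1n\sum_i\Big(a_i^2\,\mathbf 1\{|a_i|>K\}+\mathbf 1\{|a_i|<1/K\}\Big)\le\varepsilon .$$

The learner is *balanced* if also $\frac1n\sum_i(|a_i|-1)^2\to0$ in probability.

Some version of the first condition is necessary, since an unrestricted $\alpha$ can write $X$ into the digits of one weight. The second says that most coefficients have comparable size.

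**Proposition 3.3 (Learners covered).** Fix any $A>0$.

(a) Let the pairs $(x_i,y_i)$ be i.i.d. and independent of $V$. Suppose the marginal law of $y_i$ is fixed, with mean zero, finite variance and no atom at zero. Add independent $\mathcal N(0,d^{-2A})$ noise to the labels. Then minimum-norm interpolation, or ridge regression with any penalty, coincides w.h.p. with a learner satisfying Assumption 3.2. That learner is balanced if $y_i\in\{\pm1\}$.

(b) Let any learner satisfy condition 2, with $d^{-A}\le\|\alpha\|\le d^A$ w.h.p. Release its weights after stochastic rounding to multiples of $d^{-A}$. Jointly with $(X,V)$, this release is within $o(1)$ in total variation of a post-processing of a learner satisfying Assumption 3.2. Balance is preserved.

The proof is in Appendix B. Our error lower bounds therefore apply to both releases.

**Threat model.** The adversary knows $\phi$ and the data distribution, and receives $\theta$, $V$ and $\alpha$ exactly. With unlimited computation, it outputs a list $\mathcal L$ of at most $e^{o(N)}$ matrices. Its *reconstruction ratio* $\rho$ is given by

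$$\rho^2:=\frac1n\,\mathbb E\min_{\hat X\in\mathcal L}\|X-\hat X\|_F^2 .$$

Guessing the population mean gives $\rho=1$. The list absorbs the order and signs of the inputs, as well as any $o(N)$ bits of side information, such as class labels.

### 3.2 From leakage to reconstruction error

**Definition 3.4 (Dithered leakage).** Write $x_i=g_i/\|g_i\|$, where the $g_i$ are the rows of a standard Gaussian matrix $G$ and their norms are independent of $(X,V,\alpha)$. For $s\in(0,1]$, put $\bar s:=\sqrt{1-s^2}$ and $G_s:=\bar sG+s\Xi$, with $\Xi$ an independent standard Gaussian matrix. The leakage at scale $s$ is

$$\Lambda(s):=I(G_s;\theta,V,\alpha).$$

For comparison, revealing $p$ coordinates of $G$ has leakage exactly $p\log(1/s)$.

**Theorem 3.5 (Leakage bound).** Let Assumptions 3.1 and 3.2 hold with $\kappa<1$, and fix $s\in(0,1)$. Then

$$\Lambda(s)\le p\log(1/s)+o(N).\tag{1}$$

If the learner is balanced and $\kappa<\kappa_\phi$, then

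$$\Lambda(s)\le\frac{1-s^2}{\kappa_\phi-\kappa}\;p\log(1/s)+o(N).\tag{2}$$

*Proof sketch.* Section 4 replaces the exact weights by noisy weights with fixed coefficients. Section 5 bounds the leakage of those weights. Appendix B combines the steps.

**Theorem 3.6 (Sharp law of reconstruction).** Let Assumptions 3.1 and 3.2 hold.

1. Every attack has $\liminf\rho^2\ge1-\kappa$.
2. For every $\kappa<1$ and $\varepsilon>0$, some learner satisfying Assumption 3.2 admits an attack with $\limsup\rho^2\le1-\kappa+\varepsilon$.
3. If the learner is balanced and $\kappa<\kappa_\phi$, every attack has $\liminf\rho^2\ge1$.
4. If $\kappa>1$, some attack has $\rho\to0$. It outputs $n$ vectors and uses its list only to assign them, with signs, to the inputs.

In particular, for a balanced learner with $\mu_2=0$, the optimal ratio tends to one when $\kappa<1$ and to zero when $\kappa>1$.

*Proof sketch.* The Shannon lower bound gives $\bar s^2\rho^2+s^2\ge e^{-2\Lambda(s)/N}-o(1)$. Inserting (1) or (2) and letting $s\to1$ proves parts 1 and 3. Parts 2 and 4 use the attack of Section 6. See Appendix B.

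## 4 From exact weights to a noisy channel

Write $F:=\theta/\|\alpha\|=n^{-1/2}\Phi a$, and let $Z\in\mathbb R^p$ be an independent standard Gaussian vector. Assumptions 3.1 and 3.2 are in force in this section, and $s\in(0,1)$ is fixed.

**Proposition 4.1 (Low-order digits).** Let $\kappa<1$. There is a constant $C$ such that, for every sufficiently small fixed $\sigma>0$,

$$I(G_s;F\mid V,\alpha)\le I(G_s;F+\sigma Z\mid V,\alpha)+Cp\,\sigma^{1/30}+o(N).$$

*Proof sketch.* Given a fine dither $G_u$, the vector $F$ is nearly linear in the remaining randomness, with a Jacobian of full row rank. It therefore already contains Gaussian noise of size about $u$. This lets us raise the added noise from $u^{26/24}$ to $u^{25/24}$ at small cost, and the costs are summable over scales. The scale-by-scale linearisation resembles the local entropy method of Hochman and Shmerkin (2012). See Appendix C.1.

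For a deterministic $b\in\mathbb R^n$, define

$$\Lambda_{b,\sigma}(s):=I\big(G_s;\ n^{-1/2}\psi(VX^\top)b+\sigma Z\ \big|\ V\big).$$

**Proposition 4.2 (Freezing the coefficients).** Fix $\sigma>0$, $\varepsilon\in(0,1)$ and $K$. Let $a'$ be a function of $\alpha$ with $\|a'\|_\infty\le K$ and $\|a'\|^2\le n$, and suppose $\|a-a'\|^2\le\varepsilon n$ w.h.p. Then

$$I(G_s;F+\sqrt2\sigma Z\mid V,\alpha)\le\mathbb E\,\Lambda_{a',\sigma}(s)+C_\sigma\sqrt\varepsilon\,p+o(N),$$

where $C_\sigma$ does not depend on $K$ or $\varepsilon$.

*Proof sketch.* Conditioning on $\alpha$ changes the law of $(G,V)$ by $o(N)$ nats, so that law is close to Gaussian in transport distance. At constant noise, the leakage is stable under such a transport. See Appendix C.2.

## 5 A leakage bound for the noisy channel

**Proposition 5.1 (Leakage with fixed coefficients).** Let Assumption 3.1 hold, and fix $s\in(0,1)$, $\sigma>0$ and $K$. Uniformly over $b$ with $\|b\|_\infty\le K$ and $\|b\|^2\le n$, the quantity $\Lambda_{b,\sigma}(s)$ obeys (1). If $\kappa<\kappa_\phi$, it obeys (2) uniformly over $b\in\{\pm1\}^n$.

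*Proof sketch.* The derivative of the leakage in $\log(1/s)$ is a sum of $p$ terms, one for each weight. Each term is asymptotically the share of that weight's predictive variance that is linear in the unresolved data, so it is at most one. A weighted form of the same identity shows that, for equal coefficients, the posterior knows little beyond the dithered copy itself. See Appendix D.

## 6 A matching attack

**Proposition 6.1 (Stable recovery).** Let Assumptions 3.1 and 3.2 hold with $\kappa>1$. For every $\eta>0$ there is $\delta>0$ with the following property. Given $V$, $\alpha$ and any vector within $\delta\|\alpha\|\sqrt p$ of $\theta$, an adversary can output unit vectors $\hat x_1,\dots,\hat x_n$ such that w.h.p.

$$\frac1n\sum_ia_i^2\min_{l,\pm}\|x_i\pm\hat x_l\|^2\le\eta .$$

*Proof sketch.* Search a net of about $\delta^{-N}$ datasets. A wrong candidate fits the weights with probability about $\delta^p$. See Appendix E.

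## 7 Conclusion

In the regime studied, each weight of a random features model discloses at most one coordinate's worth of the training inputs' variance. For balanced learners with $\mu_2=0$, the disclosed fraction vanishes until $p$ reaches $nd$.

**Limitations.** We do not cover $n\asymp d$, other input distributions, or trained first layers. The error is averaged over inputs, so $o(n)$ of them may still be exposed. For exactly noiseless labels, the lower bounds apply to stochastically rounded weights only. When $\kappa_\phi\le\kappa<1$, we prove only the bound $1-\kappa$. The matching attack takes exponential time.

**Future work.** Identity (10) below holds for unequal coefficients. Determining which of its solutions is selected would give the full error curve of each learner.

## A Gaussian estimates

### A.1 Notation and standard results

Constants $c,C>0$ do not depend on $d$. For matrices, $\|\cdot\|$ is the operator norm, $M\cdot M'$ the Frobenius inner product, $M\circ M'$ the entrywise product, and $r[M]$ the entrywise application of $r$. For $n\times n$ matrices, write $|M|:=\|M\|_F/\sqrt n$ and $\overline{\operatorname{tr}}\,M:=\operatorname{tr}M/n$. The standard Gaussian law is $\mathsf N$, and $v\sim\mathsf N$ on $\mathbb R^d$.

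Since $n=o(d)$, the norms $\|GG^\top/d-I\|$ and $\|XX^\top-I\|$ tend to zero in probability, have bounded moments, and exceed $1/2$ with probability at most $e^{-cd}$. Fix $\eta_d\to0$ such that $X$ lies w.h.p. in the set $\mathcal X$ of matrices with unit rows and $\|XX^\top-I\|\le\eta_d$.

For unit vectors, $\mathbb E\,\psi(v\cdot x)\psi(v\cdot x')=r(x\cdot x')$. Also $r'(1)=\mathbb E\psi'^2<\infty$, $|r(q)|\le q^2$ and $|r'(q)|\le r'(1)|q|$. So for matrices with entries in $[-1,1]$,

$$\tfrac1n\big|b^\top(r[M]-r[M'])b\big|\le C\|b\|_\infty^2\,(|M|+|M'|)\,|M-M'|.\tag{3}$$

Truncating the power series shows likewise that $|r'[M]-r'[M']|\to0$ if $|M-M'|\to0$ and $|M|$ is bounded.

If $B\in\mathbb R^{p\times n}$ has i.i.d. rows and entries of $L^4$ norm at most $t$, then

$$\mathbb E\big\|p^{-1}(B^\top B-\mathbb EB^\top B)\big\|_F^2\le n^2t^4/p=o(t^4).\tag{4}$$

Schur's bound $\|M\circ M'\|\le\|M\|\max_iM'_{ii}$, valid for $M'\succeq0$, gives $\|r[XX^\top]\|\le\|X\|^2$. With (4), it follows that $\mathbb E\|\psi(VX^\top)\|^4\le Cp^2$ and that $\|\psi(VX^\top)\|\le2\sqrt p$ w.h.p.

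We use the following published results.

- **Brascamp–Lieb** (geometric form; Barthe, 1998). Let $P_i$ be orthogonal projections and $c_i>0$, with $\sum c_iP_i\preceq I$. If $f_i$ depends only on $P_iv$, then $\mathbb Ee^{\sum f_i}\le\prod(\mathbb Ee^{f_i/c_i})^{c_i}$. Expanding to second order gives $\operatorname{Var}\sum f_i\le\sum\operatorname{Var}(f_i)/c_i$.
- **Normal approximation** (Chatterjee, 2009). For $f\in C^2$, the total variation distance from $f(v)$ to the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E\|\nabla f\|^4\,\mathbb E\|\nabla^2f\|^4)^{1/4}/\operatorname{Var}f$.
- **Convex concentration** (Talagrand, 1995). A convex $1$-Lipschitz function of independent variables in a fixed bounded interval deviates from its median by $t$ with probability at most $4e^{-ct^2}$.
- **Transport** (Talagrand, 1996). Every law $P$ satisfies $W_2^2(P,\mathsf N)\le2D(P\|\mathsf N)$.
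- **Gaussian channel derivatives** (Guo et al., 2005; Payaró and Palomar, 2009). At signal-to-noise ratio $\gamma$, we have $\partial_\gamma I=\frac12\mathrm{mmse}$ and $\partial_\gamma\mathrm{mmse}=-\mathbb E\|\Sigma\|_F^2$, where $\Sigma$ is the posterior covariance.

### A.2 Linearisation and the Jacobian

Regard $\Phi$ as a function of $G$; it is invariant under positive scaling. Let $J(G)\in\mathbb R^{p\times N}$ have blocks

$$J_{j,i}=\frac{\phi'(v_j\cdot x_i)}{\sqrt n\,\|g_i\|}\,v_j^\top(I-x_ix_i^\top).$$

At fixed $a$, the Jacobian of $F$ is obtained by multiplying block $i$ by $a_i$. For $S\subseteq[n]$, let $J_S$ retain the blocks in $S$.

**Lemma A.1 (Linearisation).** Let $G,W,V$ be independent standard Gaussian matrices, and put $\Phi_t:=\Phi(G+tW)$. For $0<t\le1/2$,

$$\mathbb E\|\Phi_t-\Phi_0\|^2\le Cpt^2,\qquad \mathbb E\|\Phi_t-\Phi_0-t\dot\Phi_0\|^2\le Cpt^{9/4},$$

and $\mathbb E\|J(G+tW)-J(G)\|_F^2\le Cpt^{1/4}$.

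*Proof.* Condition on $(G,W)$, and suppose first that the Gram matrix of their $2n$ rows is within $d/2$ of $dI$. The unit vectors $x_i(t)$ then have bounded first and second derivatives.

Put $z_t=v\cdot x_i(t)$. The variables $z_t+z_0$ and $z_t-z_0$ are independent, so a breakpoint of $\phi'$ separates $z_t$ from $z_0$ with probability at most $Ct$. Hence $\|\phi'(z_t)-\phi'(z_0)\|_{L^8}\le Ct^{1/8}$. Hölder's inequality gives the bound on $J$. Integrating $\phi'(z_t)\,v\cdot\dot x_i(t)$ shows that the entries of the first two matrices have $L^4$ norms at most $Ct$ and $Ct^{9/8}$ respectively.

These entries are centred. Entry $(j,i)$ depends only on the projection $P_iv_j$ onto $\operatorname{span}(g_i,w_i)$, and $\sum P_i\preceq3I$. By Brascamp–Lieb, the covariance of a row has norm at most three times the largest entry variance. Now apply (4).

The excluded event has probability at most $e^{-cd}$. On it, the entrywise bounds hold with $C$ replaced by a polynomial in $(\sqrt d+\|w_i\|)/\operatorname{dist}(g_i,\mathbb Rw_i)$, which has bounded moments. Bounding operator norms by Frobenius norms and applying Cauchy–Schwarz shows that this event changes only the constants. ∎

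**Lemma A.2 (Conditioning).** If $\kappa<1$, there is $\varepsilon_0>0$ such that w.h.p. every $S$ with $|S|\ge(1-\varepsilon_0)n$ satisfies $\operatorname{tr}(J_SJ_S^\top)^{-1}\le Cp$.

*Proof.* Condition on $G$, with $X\in\mathcal X$ and all $\|g_i\|^2\le2d$. Let $v_j^\perp$ be the component of $v_j$ orthogonal to the rows of $X$. It is independent of $\xi_j:=(\phi'(v_j\cdot x_i))_{i\in S}$. If $\hat J$ has rows $\xi_j\otimes v_j^\perp$, then $J_SJ_S^\top\succeq\hat J\hat J^\top/(2N)$.

We have $\operatorname{tr}(\hat J\hat J^\top)^{-1}=\sum_j\Delta_j^{-2}$, where $\Delta_j$ is the distance from row $j$ to the span of the others. It suffices to show $\Delta_j^2\ge cN$.

Fix $j$, $S$ and the other rows. Let $\Pi$ project onto their orthogonal complement in $\mathbb R^S\otimes\mathbb R^{d-n}$. If $\varepsilon_0\le(1-\kappa)/4$, its rank is at least $(1-\kappa)N/2$. Its partial trace $T$ over the second factor therefore satisfies $0\preceq T\preceq dI$ and $\operatorname{tr}T\ge(1-\kappa)N/2$.

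If $Xv_j$ had identity covariance, we would have $\mathbb E\,\xi_j^\top T\xi_j\ge\operatorname{Var}(\phi')\operatorname{tr}T$. Convex concentration of $\|T^{1/2}\xi_j\|$ would then give $\xi_j^\top T\xi_j\ge cN$ except with probability $e^{-cn}$. The density of $\mathcal N(0,XX^\top)$ relative to $\mathsf N$ has second moment $e^{o(n)}$. By Cauchy–Schwarz, the same conclusion holds for the true law.

Given such a $\xi_j$, the quantity $\Delta_j^2$ is a positive semidefinite quadratic form in $v_j^\perp$, with trace at least $cN$ and norm at most $Cn$. It exceeds $cN/2$ except with probability $e^{-cd}$. None of these constants depends on $\varepsilon_0$. For small $\varepsilon_0$, a union bound over $S$ and $j$ succeeds because $n\gg\log d$. ∎

### A.3 A central limit theorem for one feature

**Lemma A.3.** Fix $m$. Let $X^0,\dots,X^m$ have unit rows and Gram matrices within $1/2$ of $I$. Let $\mathsf H$ have rows $h_i\perp x_i^0$. Suppose $\|\mathsf H\|$, $\|b\|_\infty$ and $\|u\|$ are bounded, and put

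$$F^\ell:=n^{-1/2}\sum_ib_i\psi(v\cdot x_i^\ell),\qquad \mathsf D:=n^{-1/2}\sum_ib_i\psi'(v\cdot x_i^0)\,v\cdot h_i .$$

These variables are centred, $\mathsf D$ is sub-Gaussian with bounded constant, and $\mathbb E\mathsf D^2\le C\|\mathsf H\|_F^2/n$. Moreover,

$$\mathbb EF^\ell F^{\ell'}=\tfrac1nb^\top r[X^\ell X^{\ell'\top}]b,\qquad \mathbb E\mathsf DF^\ell=\tfrac1nb^\top\big(r'[X^0X^{\ell\top}]\circ(\mathsf HX^{\ell\top})\big)b .$$

Finally, $(v\cdot u,\mathsf D,F^0,\dots,F^m)$ is uniformly within $o(1)$, in bounded-Lipschitz distance, of the centred Gaussian vector with the same covariance.

*Proof.* The covariance formulas follow from the Hermite expansion and integration by parts along $h_i$. Writing $x_i=x_i^0$, the same expansion gives

$$\mathbb E\mathsf D^2=\frac1n\sum_{i,l}b_ib_l\,r'(x_i\cdot x_l)\,h_i\cdot h_l+\frac1n\sum_{i\ne l}b_ib_l\,r''(x_i\cdot x_l)(h_i\cdot x_l)(h_l\cdot x_i).$$

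This is at most $Cr'(1)\|\mathsf H\|_F^2/n$, by Schur's bound and because $|r''|\le Cr'(1)$ on $[-\frac12,\frac12]$.

For sub-Gaussianity, apply Brascamp–Lieb to the planes $\operatorname{span}(x_i,h_i)$ with $c_i=c\|h_i\|^2$, omitting zero rows. Since $v\cdot h_i$ is independent of $v\cdot x_i$, this gives $\mathbb Ee^{t\mathsf D}\le e^{Ct^2}$.

For the last claim, replace $\psi$ by its Ornstein–Uhlenbeck smoothing at a small time. Applying the variance bounds to the difference shows that this changes the vector by a uniformly small amount in $L^2$. The smoothed function has bounded derivatives of orders one to three. Every fixed linear combination $f$ of the coordinates then satisfies

$$\|\nabla f\|\le C(1+\|\mathsf Hv\|/\sqrt n),\qquad \|\nabla^2f\|\le C(1+\|\mathsf Hv\|_\infty)/\sqrt n .$$

Chatterjee's bound and the Cramér–Wold theorem, applied along subsequences with convergent covariance, finish the proof. ∎

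## B Proofs for Section 3

### B.1 Proof of Proposition 3.3

Condition 2 and balance are both preserved when $a$ changes by $o(\sqrt n)$ in norm.

*(a).* Let $\tilde y$ be the noisy labels and $\lambda\ge0$ the penalty. By (4) and Schur's bound,

$$M:=\frac{\Phi^\top\Phi+\lambda I}{(1+\mu_1^2)p+\lambda}=I+t\mathbf 1\mathbf 1^\top+E,$$

with $0\le t\le\mu_0^2$ and $\|E\|\to0$ in probability. Replace $E$ by zero whenever $\|E\|>1/2$. Up to a deterministic factor, the coefficients are then $M^{-1}\tilde y$.

The empirical mean of $y$ tends to zero, so $\|M^{-1}\tilde y-y\|=o(\sqrt n)$ in probability. The law of large numbers gives condition 2, and gives balance for binary labels. Finally, $h(M^{-1}\tilde y)\le Cn$, while $h(M^{-1}\tilde y\mid X,V,y)\ge-Cn\log d$. Thus $I(\alpha;X,V)=O(n\log d)=o(N)$.

*(b).* Round $\alpha$ to multiples of $d^{-A-4}$, using a fixed default when its norm is out of range. The result $\hat\alpha$ has entropy $O(n\log d)$. W.h.p. $\|\alpha-\hat\alpha\|=o(\|\alpha\|)$ and $\|\Phi(\alpha-\hat\alpha)\|_1=o(d^{-A})$. The two stochastic roundings can therefore be coupled to agree w.h.p. ∎

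### B.2 Proof of Theorem 3.5

We have $I(G_s;V,\alpha)\le I(\alpha;X,V)=o(N)$, so $\Lambda(s)=I(G_s;F\mid V,\alpha)+o(N)$. Apply Propositions 4.1, 4.2 and 5.1 in turn. For (1), let $a'$ be $a$ clipped to $[-K,K]$. For (2), let $a'$ be the sign vector of $a$. Send $d\to\infty$, then $\varepsilon\to0$, then $\sigma\to0$. ∎

### B.3 Proof of Theorem 3.6

**Step 1: Lower bounds.** We may assume $\kappa<1$. Projecting each candidate's rows onto the unit ball only reduces its error, so we may also assume $\rho\le2$.

Let $\hat X$ be the best candidate on the list. Its index carries $o(N)$ nats, so $I(G_s;\hat X)\le\Lambda(s)+o(N)$. The dither is independent of $(G,\hat X)$, and $\mathbb E\|G-\sqrt dX\|_F^2=O(n)$. Hence

$$\tfrac1N\mathbb E\|G_s-\bar s\sqrt d\,\hat X\|_F^2=\bar s^2\rho^2+s^2+o(1).$$

By the Shannon lower bound for the standard Gaussian source $G_s$, the left side is at least $e^{-2I(G_s;\hat X)/N}$.

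With (1), this gives $\liminf\rho^2\ge(s^{2\kappa}-s^2)/(1-s^2)$, which tends to $1-\kappa$ as $s\to1$. With (2), it gives $\liminf\rho^2\ge1-O(1-s^2)$. This proves parts 1 and 3.

**Step 2: Attacks.** Part 4 follows from Proposition 6.1 and condition 2, letting $\eta\to0$ slowly. There are $(2n)^n=e^{o(N)}$ signed assignments.

For part 2, assume $\varepsilon<1$. Give coefficient $1$ to the first $m=\lfloor(1-\varepsilon/2)\kappa n\rfloor$ inputs, and a small constant $\delta'>0$ to the others. This learner satisfies Assumption 3.2. After subtracting a known constant vector, the other inputs contribute at most $C\delta'\sqrt{np}$ in norm, w.h.p.

Since $p/(md)$ tends to a limit above one, Proposition 6.1 applies to the first $m$ inputs with $\eta=\varepsilon/2$, provided $\delta'$ is small. Guess zero for the remaining inputs. Then $\limsup\rho^2\le1-\kappa+\varepsilon$. ∎

## C Proofs for the reduction to a noisy channel

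### C.1 Proof of Proposition 4.1

**Step 1: A good event.** Let $\mathcal E$ be the event that the conclusion of Lemma A.2 holds and that $S:=\{i:|a_i|\ge1/K_0\}$ has size at least $(1-\varepsilon_0)n$. For a suitable constant $K_0$, it holds w.h.p.

Conditioning on $\mathcal E$ changes each mutual information in the statement by $o(N)$. Indeed, revealing its indicator changes each by at most $\log2$, and the complement contributes at most $\mathbb E[\|G\|_F^2\mathbf 1_{\mathcal E^c}]/(2s^2)=o(N)$.

We work under the conditioned law. Unconditionally, $(G,V)$ is standard Gaussian, so the bounds of Lemma A.1 lose at most a factor two. Couple the dithers so that $(G_u)_{u\ge0}$ is a Markov process started at $G$, and set

$$\beta(u):=\mathbb E\,D(P_{G_u,V\mid\alpha}\|\mathsf N).$$

This function is nonincreasing, and $\beta(0)\le2(I(\alpha;X,V)+\log2)=o(N)$.

**Step 2: Continuity of entropy.** Suppose $\mathbb E\|U-U'\|^2\le\epsilon^2\sigma^2p$ with $\epsilon\le1/2$. Then, under any conditioning independent of $Z$,

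$$|h(U+\sigma Z)-h(U'+\sigma Z)|\le2\epsilon p.\tag{5}$$

This is a form of the continuity studied by Polyanskiy and Wu (2016). To prove it, write $U+\sigma Z$ as the sum of $U'+\sqrt{1-\epsilon}\,\sigma Z_1$ and $U-U'+\sqrt\epsilon\,\sigma Z_2$. The first channel carries at most $I(U';U'+\sigma Z)-\frac p2\log(1-\epsilon)$ nats, and the second at most $\epsilon p/2$. This gives one direction, and the other is symmetric.

**Step 3: One change of noise level.** For small $u<s$, take $\sigma=u^{25/24}$ and $\sigma'=u^{26/24}$, and let $\tau^2=\sigma^2-\sigma'^2$. For a conditioning $\mathcal G$, put

$$\Delta(\mathcal G):=h(F+\sigma Z\mid\mathcal G)-h(F+\sigma'Z\mid\mathcal G)=I(Z_1;F+\sigma'Z_0+\tau Z_1\mid\mathcal G).$$

Because $Z_1$ is independent of the data, $\Delta$ is nonnegative and increases with $\mathcal G$. Using the Markov property of the dithers,

$$I(G_s;F+\sigma'Z\mid V,\alpha)-I(G_s;F+\sigma Z\mid V,\alpha)\le\Delta(V,\alpha,G_s)\le\Delta(V,\alpha,G_u).\tag{6}$$

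From now on, $\mathcal G=(V,\alpha,G_u)$.

**Step 4: Linearisation.** Define $W$ by $G_{u^2}=(G_u+uW)/\sqrt{1+u^2}$. Under the unconditioned law, $W$ is standard Gaussian and independent of $(G_u,V)$. The chain rule gives

$$\mathbb E\,D(P_{W\mid\mathcal G}\|\mathsf N)=\beta(u^2)-\beta(u).$$

Let $\mathsf A$ be the Jacobian of $F$ at $G_u$, with $a$ held fixed. Apply Lemma A.1 between $G_u$ and $G_{u^2}$, and again between $G_{u^2}$ and $G$. Its operator-norm bounds are uniform in $a$, so

$$\mathbb E\|F(G)-F(G_u)-u\mathsf AW\|^2\le Cpu^{9/4}.$$

By (5), replacing $F$ with $u\mathsf AW$ changes $\Delta(\mathcal G)$ by at most $Cpu^{9/8}/\sigma'=Cpu^{1/24}$.

Put $U=u\mathsf AW+\sigma'Z_0$, $\Sigma=u^2\mathsf A\mathsf A^\top+\sigma'^2I$ and $\Sigma_1=\Sigma+\tau^2I$. Given $\mathcal G$,

$$h(U+\tau Z_1)\le\tfrac12\log\det(2\pi\Sigma_1)+\tfrac12\mathbb E\,U^\top\Sigma_1^{-1}U+\tfrac12\tau^2\operatorname{tr}\Sigma_1^{-1},$$

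$$h(U)=\tfrac12\log\det(2\pi\Sigma)+\tfrac12\mathbb E\,U^\top\Sigma^{-1}U-D(P_U\|\mathcal N(0,\Sigma)).$$

Subtract, and use $\Sigma_1\succeq\Sigma$, the inequality $x/(1+x)\le\log(1+x)$, and data processing. This gives

$$\Delta(\mathcal G)\le\mathbb E\log\frac{\det\Sigma_1}{\det\Sigma}+\beta(u^2)-\beta(u)+Cpu^{1/24}.\tag{7}$$

**Step 5: The determinant.** We have $\mathsf A\mathsf A^\top\succeq K_0^{-2}J_S(G_u)J_S(G_u)^\top$. Call a singular value of $J_S(G_u)$ small if it is below $t:=u^{1/48}$. By Mirsky's inequality and Lemmas A.1 and A.2, the expected number of small singular values is at most

$$4t^2\,\mathbb E\operatorname{tr}\big(J_S(G)J_S(G)^\top\big)^{-1}+t^{-2}\,\mathbb E\|J(G_u)-J(G)\|_F^2\le Cpu^{1/24}.$$

Each contributes at most $2\log(\sigma/\sigma')\le\log(1/u)$ to the logarithm in (7). Every other singular value contributes at most $K_0^2\sigma^2/(ut)^2=K_0^2u^{1/24}$. Hence

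$$\Delta(\mathcal G)\le Cpu^{1/24}\log(1/u)+\beta(u^2)-\beta(u).$$

**Step 6: Summing over scales.** Take $u_0=\sigma^{24/25}$ and $u_{j+1}=u_j^{26/25}$, so that (6) telescopes. The first terms sum to at most $Cp\sigma^{1/30}$. Since $u_{j+18}\le u_j^2$, the increments of $\beta$ sum to at most $18\beta(0)=o(N)$. Lower semicontinuity of mutual information allows passage to zero noise. ∎

### C.2 Proof of Proposition 4.2

Write $f(b,X,V):=n^{-1/2}\psi(VX^\top)b$.

**Step 1: The linear part.** Up to a known constant, $F+\sqrt2\sigma Z$ has the law of the sum of

$$Y:=f(a,X,V)+\sigma Z\qquad\text{and}\qquad \mu_1n^{-1/2}VX^\top a+\sigma Z'.$$

The second signal lies in a known $d$-dimensional subspace and has expected energy at most $Cp$. Its channel carries at most $\frac d2\log(1+Cp/(d\sigma^2))=o(N)$ nats. It therefore suffices to bound

$$I(G_s;Y\mid V,\alpha)=\mathcal I(1)-\mathcal I(s),\qquad \mathcal I(t):=I(G;Y\mid V,\alpha,G_t).$$

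**Step 2: A coupling.** Let $\beta=I(\alpha;X,V)$. Apply the transport inequality to $G$ given $\alpha$, and then to $V$ given $(\alpha,G)$. This produces a standard Gaussian pair $(G',V')$ independent of $\alpha$, with $V'$ independent of $(\alpha,G,G')$, and

$$\mathbb E\|G-G'\|_F^2+\mathbb E\|V-V'\|_F^2\le2\beta=o(N).$$

Using the same $Z$ and $\Xi$, define $Y'=f(a',X',V')+\sigma Z$, $G'_t$ and $\mathcal I'(t)$. Then $\mathcal I'(1)-\mathcal I'(s)=\mathbb E\Lambda_{a',\sigma}(s)$.

We bound the mean squared effect on $f$ of changing each argument.

- Changing $a$ to $a'$ costs at most $C\varepsilon p+o(p)$ whenever the other two arguments have the joint law of $(X,V)$. This follows from the fourth-moment bound after (4).
- Changing $V$ to $V'$ moves $f(b,\tilde X,\cdot)$ by at most $C\|\tilde X\|\|V-V'\|_F$ when $\|b\|^2\le n$. If $\tilde X$ has the law of $X$, then $\|\tilde X\|\le2$ outside an event of probability $e^{-cd}$, so the cost is $o(p)$.
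- Changing $X$ to $X'$ in $f(a',\cdot,V')$ costs $o(p)$. This follows from the independence of $V'$ and from (3), since $\|X-X'\|_F^2/n\to0$ in probability.

In particular, $\mathbb E\|Y-Y'\|^2\le C\varepsilon p+o(p)$.

**Step 3: Exchanging posteriors.** Fix $t\in\{s,1\}$, and let $\pi_{G_t}=\mathcal N(\bar tG_t,t^2I)$. Let $\nu$ be the posterior of $G'$ given $(\alpha,V',G'_t,Y')$, and draw $G''$ from $\nu$ afresh.

Bound $\mathcal I(t)$ using the output law induced by $\pi_{G_t}$ as the reference measure, and then apply the Gibbs variational principle with $\nu$:

$$\begin{aligned}\mathcal I(t)&\le-\frac p2-\mathbb E\log\int e^{-\|Y-f(a,\tilde X,V)\|^2/2\sigma^2}\,\pi_{G_t}(d\tilde G)\\&\le-\frac p2+\frac{\mathbb E\|Y-f(a,X'',V)\|^2}{2\sigma^2}+\mathbb E\,D(\nu\|\pi_{G_t}).\end{aligned}$$

Replacing $G'$ by $G''$ preserves the joint law of the primed system. Thus $\mathbb E\|Y'-f(a',X'',V')\|^2=\sigma^2p$. By Step 2, the first two terms sum to at most $C_\sigma\sqrt\varepsilon\,p+o(p)$.

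The chain rule gives $\mathbb E\,D(\nu\|\pi_{G'_t})\le\mathcal I'(t)+\beta$. Replacing $G'_t$ by $G_t$ in this divergence costs $O(\sqrt{N\beta})$, by Cauchy–Schwarz. Therefore

$$\mathcal I(t)\le\mathcal I'(t)+C_\sigma\sqrt\varepsilon\,p+o(N).$$

The same argument applies with the two systems exchanged. Use the displayed inequality at $t=1$ and its reverse at $t=s$. ∎

## D Proof of Proposition 5.1

It suffices to treat an arbitrary sequence of admissible vectors $b$. In this appendix, $F_j=n^{-1/2}\sum_ib_i\psi(v_j\cdot x_i)$ and $Y_j=F_j+\sigma Z_j$.

**Step 1: The derivative of the leakage.** Write $G=\bar sG_s+sW$, so that $W$ is standard Gaussian and independent of $G_s$. Let $\langle\cdot\rangle$ denote posterior expectation given $(G_s,V,Y)$. Since $\Lambda_{b,\sigma}(s)=I(G;G_s)-I(G;G_s\mid V,Y)$, differentiating in $\gamma=\bar s^2/s^2$ gives

$$\Lambda_{b,\sigma}(s_0)=\int_{s_0}^1\mathbb E\|\langle W\rangle\|_F^2\,\frac{ds}s .\tag{8}$$

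The expectation in the integrand is at most $N$, so we may ignore a set of $s$ of measure $o(1)$.

**Step 2: Concentration of overlaps.** The *cavity posterior* $\langle\cdot\rangle_-$ omits the observation $Y_p$. Let $\bar G$ and $\Sigma$ be its mean and covariance. The second Gaussian channel identity gives $\int\mathbb E\|\Sigma\|_F^2\,d\gamma\le N$. So, outside a set of $s$ of measure at most $\sqrt{n/d}$,

$$\mathbb E\|\Sigma\|_F^2\le N\sqrt{d/n}=o(d^2).$$

Fix a sequence of such values $s\in[s_0,1]$. Passing to a subsequence, we may assume it converges.

Let $G^0=G$, and let $G^1,G^2,\dots$ be independent draws from the cavity posterior. With $\Sigma_{ii}$ the diagonal blocks of $\Sigma$,

$$\mathbb E\|(G^1-\bar G)G^{2\top}\|_F^2=\mathbb E\Big[\Big(\sum_i\Sigma_{ii}\Big)\cdot G^{2\top}G^2\Big]\le Cnd\,(\mathbb E\|\Sigma\|_F^2)^{1/2}=o(nd^2).$$

By Jensen's inequality, the same bound holds with $\bar G$ in place of $G^2$, and $\|\bar G\|\le(1+o(1))\sqrt d$ w.h.p.

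Let $Q$ be $\bar G\bar G^\top/d$ with its eigenvalues clipped at one. Write $M\approx M'$ when $|M-M'|\to0$ in probability. For distinct $\ell,\ell'\ge0$,

$$X^\ell X^{\ell'\top}\approx\frac{G^\ell G^{\ell'\top}}d\approx\frac{\bar GG^{\ell\top}}d\approx Q,\qquad \frac{W^\ell W^{\ell'\top}}d\approx U:=\frac{Q-\bar s^2I}{s^2}.\tag{9}$$

The last relation uses that each $W^\ell$ is, marginally, independent of $G_s$.

For a fixed integer $L\ge0$, define

$$\mathcal V:=\tfrac1nb^\top(I-r[Q])b,\qquad B_L:=\tfrac1nb^\top\big(r'[Q]\circ(Q^L(I-Q))\big)b .$$

Steps 3–5 prove the fixed-point identity

$$\mathbb E\,\overline{\operatorname{tr}}(Q^LU)=\kappa\,\mathbb E\frac{B_L}{\sigma^2+\mathcal V}+o(1).\tag{10}$$

**Step 3: Restoring the omitted observation.** Draw $G^1,\dots,G^{2L+1}$ from the full posterior instead, and call the resulting joint law the *full law*. Its divergence from the cavity law is

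$$(2L+1)\,I(G;Y_p\mid G_s,V,Y_{<p})\le C .$$

Thus convergence to zero in probability transfers from the cavity law to the full law. In particular, (9) holds under both.

Put $\mathsf D(H):=\nabla F_p(G^0)\cdot H$. This is the variable $\mathsf D$ of Lemma A.3, with $v=v_p$ and $h_i=(I-x_i^0x_i^{0\top})H_i/\|g_i^0\|$. Each $H$ used below is a function of the draws and the cavity data, and so is independent of $v_p$ under the cavity law.

Under either law, $\|H\|\le C\sqrt d$ and the hypotheses of Lemma A.3 hold outside an event of probability $e^{-cd}$. All quantities have polynomially bounded moments, so this event is negligible. On its complement, $\mathsf D(H)$ is sub-Gaussian under the cavity law. The Donsker–Varadhan inequality then gives

$$\mathbb E\,\mathsf D(H)^2\le C\quad\text{under both laws.}\tag{11}$$

**Step 4: Integration by parts.** The posterior density of $W$ is proportional to $\exp(-\|W\|_F^2/2-\|Y-F\|^2/2\sigma^2)$. Its gradient integrates to zero, so

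$$\langle W\rangle=\frac s{\sigma^2}\sum_j\big\langle(Y_j-F_j)\nabla F_j\big\rangle .$$

Under the full law, let $\Omega=\prod_{k=1}^LX^{2k}(X^{2k+1})^\top$. Then $\Omega\approx Q^L$. Take the inner product with $\Omega W^1$, and use that $G^0$ is itself a posterior draw. By symmetry in $j$,

$$\frac1N\,\mathbb E[W^0\cdot\Omega W^1]=\frac p{N\sigma}\,\mathbb E\big[Z_p\,\mathsf D(s\Omega W^1)\big].\tag{12}$$

By (9), the left side equals $\mathbb E\,\overline{\operatorname{tr}}(Q^LU)+o(1)$. For $L=0$ it is exactly $\mathbb E\|\langle W\rangle\|_F^2/N$.

On the right, we may replace $\Omega$ by $Q^L$. The resulting difference in $\mathsf D$ vanishes in probability under the cavity law, by the variance bound of Lemma A.3. Step 3 transfers this to the full law, and (11) supplies uniform integrability.

Next write $sW^1=(G^1-\bar G)+(\bar G-\bar sG_s)$. The second summand contributes zero, because its $\mathsf D$ is independent of $Z_p$. Define

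$$\mathsf D^\ell:=\mathsf D\big(Q^L(G^\ell-\bar G)\big),\qquad F^\ell:=F_p(G^\ell),\qquad w^\ell:=e^{-(F^0+\sigma Z_p-F^\ell)^2/2\sigma^2}.$$

By Bayes' rule, the right side of (12) is $\kappa T+o(1)$, where

$$T:=\frac1\sigma\,\mathbb E\Big[Z_p\frac{\langle\mathsf D^1w^1\rangle_-}{\langle w^1\rangle_-}\Big]$$

and the brackets average over $G^1$ only.

**Step 5: Evaluating $T$.** Jensen's inequality gives $\mathbb E[-\log\langle w^1\rangle_-]\le C$. With (11) and Cauchy–Schwarz, this shows that adding $\eta>0$ to the denominator changes $T$ by an amount that vanishes as $\eta\to0$, uniformly in $d$.

Replacing both brackets by averages over $m$ cavity draws costs a further $C\eta^{-2}m^{-1/2}$. By symmetry, the result is

$$T_{\eta,m}=\frac1\sigma\,\mathbb E\Big[Z_p\,\mathsf D^1\frac{w^1}{\eta+m^{-1}\sum_{\ell=1}^mw^\ell}\Big].$$

Condition on the draws and the cavity data. Lemma A.3 lets us replace $(\mathsf D^1,F^0,\dots,F^m)$ by a Gaussian vector, at cost $o(1)$.

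By (9), the matrix $\mathsf H$ associated with $\mathsf D^1$ satisfies $\mathsf HX^{1\top}\approx Q^L(I-Q)$, and $\mathsf HX^{\ell\top}\approx0$ for $\ell\ne1$. The projections off $x_i^0$ are negligible here, because $(G^1-\bar G)G^{0\top}/d\approx0$. Put $R=\frac1nb^\top r[Q]b$. By (3) and the remark following it, up to errors vanishing in probability,

$$\operatorname{Cov}(F^\ell,F^{\ell'})=R+\mathcal V\,\mathbf 1\{\ell=\ell'\},\qquad \operatorname{Cov}(\mathsf D^1,F^\ell)=B_L\mathbf 1\{\ell=1\}.$$

Here $R,\mathcal V\ge0$, since $0\preceq r[Q]\preceq I$.

Gaussian integration by parts now replaces $\mathsf D^1$ by $B_L\,\partial/\partial F^1$. We may represent $F^\ell=\sqrt R\,\zeta+\sqrt{\mathcal V}\,\zeta^\ell$ with independent standard Gaussians. Letting $m\to\infty$ and then $\eta\to0$ gives

$$\frac1\sigma\,\mathbb E\Big[Z_pB_L\frac{\mathbb E_{\zeta^1}\,\partial w^1/\partial F^1}{\mathbb E_{\zeta^1}w^1}\Big]=\frac1\sigma\,\mathbb E\Big[Z_pB_L\frac{\sqrt{\mathcal V}\,\zeta^0+\sigma Z_p}{\sigma^2+\mathcal V}\Big]=\mathbb E\frac{B_L}{\sigma^2+\mathcal V}.$$

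These limits are uniform over the bounded parameters $R,\mathcal V,B_L$. This proves (10).

**Step 6: One coordinate per weight.** Let $\xi_k=n^{-1/2}\sum_ib_ie_i^{\otimes k}$. Then

$$\tfrac1nb^\top(M_1\circ\dots\circ M_k)b=\xi_k^\top(M_1\otimes\dots\otimes M_k)\xi_k .$$

Expand $\xi_k$ in tensor products of eigenvectors of $Q$. The squared coefficients define a permutation-symmetric measure $\nu_k$ on tuples of eigenvalues in $[0,1]^k$, and

$$\mathcal V=\sum_{k\ge2}\mu_k^2\int(1-\lambda_1\cdots\lambda_k)\,d\nu_k,\qquad B_L=\sum_{k\ge2}k\mu_k^2\int\lambda_1^L(1-\lambda_1)\lambda_2\cdots\lambda_k\,d\nu_k.\tag{13}$$

For independent trials with success probabilities $\lambda_i$, exactly one failure is no more likely than at least one failure. That is,

$$\sum_i(1-\lambda_i)\prod_{l\ne i}\lambda_l\le1-\prod_i\lambda_i .$$

By symmetry of $\nu_k$, it follows that $B_0\le\mathcal V$. So (10) with $L=0$ gives $\mathbb E\|\langle W\rangle\|_F^2\le p+o(N)$. Substituting in (8) proves (1).

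**Step 7: Equal coefficients.** Let $b\in\{\pm1\}^n$. Each marginal of $\nu_k$ is then the empirical spectral distribution of $Q$. Pass to a subsequence on which its expectation converges to a law $\nu$, and let $\lambda$ be the largest point in the support of $\nu$.

For each $k$ and $\epsilon>0$, the $\nu_k$-mass outside $[0,\lambda+\epsilon]^k$ vanishes in probability. Since $\sum k\mu_k^2<\infty$, formula (13) gives, up to errors vanishing in probability,

$$\mathcal V\ge1-r(\lambda),\qquad B_L\le r'(\lambda)\,\overline{\operatorname{tr}}\big(Q^L(I-Q)\big).$$

Thus (10), with $s$ now denoting its limit, implies

$$\int x^L\,\frac{x-\bar s^2}{s^2}\,d\nu\le\frac{\kappa\,r'(\lambda)}{\sigma^2+1-r(\lambda)}\int x^L(1-x)\,d\nu .$$

If $\lambda>0$, divide by $\int x^Ld\nu$ and let $L\to\infty$. The definition of $\kappa_\phi$ gives

$$\frac{\lambda-\bar s^2}{s^2}\le\frac{\kappa(1-\lambda)r'(\lambda)}{\sigma^2+1-r(\lambda)}\le\frac\kappa{\kappa_\phi}\lambda .$$

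This inequality is trivial when $\lambda=0$. For $\kappa<\kappa_\phi$ it yields $\lambda\le\bar s^2/(1-\kappa/\kappa_\phi)$, and hence

$$\limsup\frac{\mathbb E\|\langle W\rangle\|_F^2}N\le\frac{\lambda-\bar s^2}{s^2}\le\frac{\kappa(1-s_0^2)}{\kappa_\phi-\kappa}.$$

Substituting in (8) proves (2). ∎

## E Proof of Proposition 6.1

**Step 1: The candidates.** Clip $a$ at a large constant $K$, and round towards zero to multiples of $\delta$. By condition 2, the result $b$ satisfies $\|a-b\|\le2\delta\sqrt n$ w.h.p. It takes $e^{O(n)}$ possible values.

Let $\mathcal X_\delta$ be a maximal $\delta$-separated subset of $\mathcal X$ in the maximum row norm. Its size is at most $(3/\delta)^N$. Let $\mathcal U$ be a $\delta$-net, of size $e^{O(d)}$, of the ball of radius two in $\mathbb R^d$. The candidates are the functions

$$f_{\hat u,\hat X}(v)=\mu_1\,v\cdot\hat u+n^{-1/2}\sum_ib_i\psi(v\cdot\hat x_i),\qquad(\hat u,\hat X)\in\mathcal U\times\mathcal X_\delta .$$

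The adversary divides its input by $\|\alpha\|$ and subtracts the known constant term. Call the result $Y$.

**Step 2: One candidate fits.** Let $X^0\in\mathcal X_\delta$ be nearest to $X$, and let $u^0\in\mathcal U$ be nearest to $X^\top a/\sqrt n$. The covariance matrix of $\psi(Xv)-\psi(X^0v)$ has diagonal entries at most $r'(1)\delta^2$. Since $|r(q)|\le q^2$, its absolute off-diagonal row sums are at most $2\delta^2+o(1)$.

By (4), $\|\psi(VX^\top)-\psi(VX^{0\top})\|\le C\delta\sqrt p$ w.h.p. Also $\|V\|$ and $\|\psi(VX^\top)\|$ are at most $2\sqrt p$ w.h.p. Therefore

$$\sum_j\big(Y_j-f_{u^0,X^0}(v_j)\big)^2\le C_0\delta^2p,$$

with $C_0$ independent of $\delta$ and $K$. The attack outputs any candidate that meets this bound.

**Step 3: Distant candidates do not fit.** Condition on $X$, and fix $b,u^0,\hat u,\hat X$. Put $g=f_{u^0,X^0}-f_{\hat u,\hat X}$, and suppose $\mathbb Eg(v)^2\ge t^2$ for a fixed $t>0$. Lemma A.3 gives $\mathbb Ee^{-g^2/\delta^2}\le\delta/t$ for large $d$. Hence

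$$\Pr\Big(\sum_jg(v_j)^2\le4C_0\delta^2p\Big)\le(e^{4C_0}\delta/t)^p .$$

There are $(3/\delta)^Ne^{o(N)}$ choices of $(b,u^0,\hat u,\hat X)$. Since $\kappa>1$, the union bound tends to zero once $\delta$ is small in terms of $t$. So the chosen candidate has $\mathbb Eg^2<t^2$ w.h.p.

**Step 4: From functions to inputs.** A Lipschitz function that is not affine is not a polynomial, so $\mu_k\ne0$ for some $k\ge3$. Let $M=X^0\hat X^\top$ and $m_i=\max_l|M_{il}|$. The rows and columns of $M$ have norm at most $1+o(1)$, so

$$2\sum_{i,l}b_ib_lM_{il}^k\le\sum_{i,l}(b_i^2+b_l^2)|M_{il}|^3\le\sum_ib_i^2m_i+\|b\|^2+o(n).$$

Keeping only the degree-$k$ Hermite component of $g$ gives

$$t^2\ge\frac{\mu_k^2}n\Big\|\sum_ib_i\big((x_i^0)^{\otimes k}-\hat x_i^{\otimes k}\big)\Big\|^2\ge\frac{\mu_k^2}n\sum_ib_i^2(1-m_i)-o(1).$$

Now $\min_{l,\pm}\|x_i^0\pm\hat x_l\|^2=2(1-m_i)$. Replacing $(b,X^0)$ by $(a,X)$ adds $O(\delta)$ to the weighted error. Choosing first $t$ and then $\delta$ small makes that error at most $\eta$. ∎
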